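# Bounding the Quantization Intervals of the Optimal PAM Demodulator Independently of Its Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantizer that maximizes the mutual information of a $K$-PAM Gaussian channel may map several disjoint intervals to one output. For $N$ outputs, Yu bounded the number of such intervals by $(N-1)\lfloor\frac{K-1}{2}\rfloor+1$. We remove the dependence on $N$.

First, let $\rho$ be the ratio of the largest to the smallest input probability. We show that each output has at most $C(\rho)K$ intervals, for every $N$ and every SNR. It has at most $K-1$ once the symbol spacing, in noise standard deviations, exceeds a value depending only on $\rho$. For equiprobable inputs both constants are absolute.

Then we show that for 3-PAM each output has at most two intervals, for every input distribution, SNR and $N$.

Finally, we show that $K-1$ is attained at large SNR when $N=K+1$. Thus the first bound has the optimal order in $K$, and the second has the optimal value.

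# 1 Introduction

A receiver with $N$ quantized outputs is usually built from $N-1$ comparators. The quantizer that preserves the most information can need more, because the region assigned to one output need not be an interval. The number of intervals determines both the comparator count and the dimension of a numerical search. This paper shows that, for a given input distribution, the number of intervals per output stays bounded as the resolution grows, uniformly in the SNR.

## 1.1 Background

Burshtein et al. [2] showed that optimal regions can be separated by hyperplanes in the simplex of posterior distributions. For binary inputs this gives single intervals in the likelihood ratio [7]. He et al. [5] extended that conclusion to channels with collinear posteriors, and Monsees et al. [8] gave conditions under which connected segments of the posterior curve are optimal. The difference between counting outputs and counting thresholds is studied for squared error in [3].

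The closest result is Theorem 1 of Yu [9], the bound $(N-1)\lfloor\frac{K-1}{2}\rfloor+1$ for $K$-PAM Gaussian channels. Its proof counts polynomial roots separately for each of the $N-1$ competing outputs. We know of no earlier bound independent of $N$ for $K\ge3$.

We reuse Yu's root count, the nearest-centroid condition [1, 9], and Descartes' rule of signs [6]. We also compare the cost of deleting a centroid with the gain from inserting one, a standard device in quantization theory [4].

## 1.2 Layout

Section 2 defines the problem and states the results, and Section 3 lists what remains open. The proofs are in the appendices.

## 1.3 Preliminaries

We absorb the channel gain into the input, so that $Y=X+W$, where $W$ is independent standard Gaussian noise with density $\varphi$. The input takes the values $x_k=x_1+(k-1)d$, $1\le k\le K$, with probabilities $p_k>0$. Here $K\ge2$ and $d>0$. We put $\rho=\max_{k,l}p_k/p_l$.

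# 2 Quantization Intervals of the Optimal Quantizer

## 2.1 Problem Definition

A quantizer $Z:\mathbb R\to\{1,\dots,N\}$ is *optimal* if it maximizes $I(X;Z)$. A *cell* is the preimage of an output of positive probability. Null sets are ignored throughout.

Each cell of an optimal quantizer is a finite union of intervals (Appendix A). We count its maximal intervals and call their finite endpoints *thresholds*. A *gap* of a cell is the open interval between two of its consecutive intervals.

## 2.2 Upper Bounds That Do Not Depend on the Number of Outputs

**Theorem 1.** *There are constants $C(\rho)$ and $d_0(\rho)$ such that, for all $K$ and $N$, every cell of every optimal quantizer consists of*

*(a) at most $C(\rho)K$ intervals, for every $d>0$;*

*(b) at most $K-1$ intervals, if $d\ge d_0(\rho)$.*

Appendix C proves (b), and Appendix D proves (a) in the remaining range. The total number of thresholds is therefore at most $C(\rho)KN$, whereas the bound of [9] gives order $KN^2$.

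Part (b) uses the following result, proved in Appendix B, which does not involve $\rho$.

**Theorem 2.** *For every input distribution, $d$ and $N$, at most $K-2$ gaps of any cell of an optimal quantizer contain a whole cell.*

**Corollary 3.** *For 3-PAM, with any input distribution, $d$ and $N$, every cell of an optimal quantizer has at most two intervals.*

For 3-PAM the bound of [9] is $N$.

## 2.3 Large SNR Limit

**Theorem 4.** *Fix $K$ and the input distribution, and let $N=K+1$. For all sufficiently large $d$, every optimal quantizer has a cell with exactly $K-1$ intervals.*

The proof is in Appendix E. The cell in question is an erasure symbol shared by all $K-1$ decision boundaries.

# 3 Conclusion and Future Work

For equiprobable $K$-PAM, and more generally for bounded $\rho$, the largest number of intervals per output over all resolutions and SNRs is of order $K$. At large SNR its maximum over all resolutions is exactly $K-1$. Two questions remain for $K\ge4$.

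1. Does the bound $K-1$ hold at every SNR? Below $d_0(\rho)$ we prove only a linear bound, whose constant we have not evaluated.
2. Is there a bound independent of both $N$ and $\rho$?

# Appendix A. Consequences of Optimality

Let $f$ be the density of $Y$. Let $P_y$ be the posterior of $X$ given $Y=y$, with expectation $\mathbb E_y$, mean $m(y)$ and variance $\sigma^2(y)$, and put $\mu=x_K-m$. For a set $A$, define
$$A(k)=\Pr(X=x_k,Y\in A),\quad M_A=\sum_kA(k),\quad Q_A=\frac{A(\cdot)}{M_A},\quad D_A(y)=D(P_y\|Q_A).$$
The function $L_A(x)=\ln\int_Ae^{xy-y^2/2}\,\mathrm dy$ is convex, and
$$\ln\frac{Q_A(k)}{P_y(k)}=L_A(x_k)-yx_k+\text{a term independent of }k.\tag{1}$$

The Hellinger distance $\mathsf H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ satisfies $\mathsf H^2\le D\le\chi^2$. In Appendices A–D, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\rho$. We fix an optimal quantizer with at least two cells.

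Let $V(y)$ and $U(y)$ be the smallest and second smallest of the values $D_A(y)$ over all cells $A$. The best gain from one more centroid is
$$\Gamma=\sup_Q\int f\,[V-D(P_y\|Q)]^+>0.$$

**Lemma 5.** *On each cell $A$ we have $D_A=V$, and $\int_Af\,(U-V)\ge\Gamma$. If $E$ is the union of four cells, then $M_E\ge\Gamma$ and $\int_EfD(P_y\|Q)\ge\Gamma$ for every $Q$.*

*Proof.* The loss $I(X;Y)-I(X;Z)$ equals $\sum_A\int_AfD_A$, and $Q_A$ minimizes $\int_AfD(P_y\|Q)$. Hence the loss is $\int fV$, and no assignment of outputs to at most $N$ distributions does better.

Deleting $Q_A$ costs $\int_Af(U-V)$. Inserting $Q$ afterwards gains at least $\int f[V-D(P_y\|Q)]^+$. This gives the first inequality.

Merging two cells $B,B'$ costs at most $M_{B\cup B'}\ln2$, and also at most $\int_{B\cup B'}fD(P_y\|Q)$. Using the freed label for $Q'$ gains at least the integral of $f[V-D(P_y\|Q')]^+$ outside $B\cup B'$. Add the resulting inequalities for two disjoint pairs. ∎

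The nearest-centroid rule also shows that optimal quantizers exist. A maximizer exists among randomized quantizers by weak compactness, and the rule makes it deterministic.

For two cells $A,B$, write
$$h=\ln(Q_A/Q_B),\qquad G(y)=D_B(y)-D_A(y)=\mathbb E_yh.$$
By Lemma 5, $h\ne0$. Up to a positive factor, $G$ is a polynomial of degree at most $K-1$ in $e^{dy}$. It is nonnegative on $A$ and nonpositive on $B$. As in [9], the cells are therefore finite unions of intervals, and
$$\text{each cell meets at most }(K-1)/2\text{ gaps of }A.\tag{2}$$
If $u$ is an end of a gap of $A$ and $B$ is the other cell at $u$, then $G$ vanishes at $u$ and at another point of the closed gap.

Define $\beta_A(y)=\operatorname{Cov}_y(X,L_A(X))/\sigma^2(y)$. By (1),
$$D_A'=\sigma^2\,(y-\beta_A),\qquad G'=\sigma^2\,(\beta_A-\beta_B).\tag{3}$$

**Lemma 6.** *(i) If $\sigma\lesssim\sigma(u)$ between $u$ and $y$, then*
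$$D_A(y)-D_A(u)\lesssim\sigma^2(u)|y-u|\,\big(|\beta_A(u)-u|+|y-u|\big).$$
*If $\sigma\asymp\sigma(u)$ on $[u-\tau,u+\tau]$, then $|\beta_A(u)-u|\lesssim\tau+D_A(u)/(\sigma^2(u)\tau)$. Consequently $D_A\lesssim D_A(u)+\sigma^2(u)\tau^2$ on that interval.*

*(ii) If $\sigma\asymp\sigma(u)$ and $f\asymp f(u)$ on $[u-2\tau,u+2\tau]$, then*
$$V(u)\lesssim\sigma^2(u)\tau^2+\frac{\Gamma}{f(u)\tau}.$$

*(iii) If $u$ lies in the closure of the cell $A$, then every cell $B$ meeting $(u,\infty)$ satisfies*
$$\ln Q_B(K)\ge\Lambda_A(u):=\ln P_u(K)-D_A(u)+(\beta_A(u)-u)\mu(u).$$

*Proof.* Let $e$ be the residual of the linear regression of $L_A(X)$ on $X$ under $P_y$. It is convex and orthogonal to affine functions, so it either vanishes or has signs $+,-,+$. Thus $e(x_K)\ge0$. Pairing $e$ with the quadratic that has the same two zeros gives $\beta_A'=\mathbb E_y[X^2e]/\sigma^2\ge0$.

(i) Monotonicity of $\beta_A$ gives $D_A(y)\le D_A(u)+\int_u^y\sigma^2(t)(t-\beta_A(u))\,\mathrm dt$, which proves the first claim. For the second, move a distance $\tau$ toward $\beta_A(u)$ and use $D_A\ge0$.

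(ii) For $|y-u|\le\tau$, part (i) applied to the cell at $y$ gives $V(u)\lesssim V(y)+\sigma^2\tau^2$. Also $D(P_y\|P_u)\lesssim\sigma^2\tau^2$. Take $Q=P_u$ in the definition of $\Gamma$.

(iii) The inequality $e(x_K)\ge0$ says that $\ln Q_A(K)\ge\Lambda_A(y)$ for all $y$. Since $(\ln P_y(K))'=\mu$ and $\mu'=-\sigma^2$, we have $\Lambda_A'=\beta_A'\mu\ge0$. At a threshold the two divergences agree, and by (3) the right cell has a $\beta$ at least as large as the left cell. So $\Lambda$, evaluated for the cell containing $y$, is nondecreasing in $y$. ∎

Now let $u$ be a threshold between $A$ and $B$. For $S\in\{A,B\}$, put
$$\omega_S=\frac{P_u}{Q_S},\qquad\chi_S^2=\chi^2(P_u\|Q_S),\qquad\zeta_S(k)=\frac{f(u)}{M_S}\omega_S(k)=\frac{\varphi(u-x_k)}{\Pr(Y\in S\mid x_k)}.$$
Write $\chi=\max(\chi_A,\chi_B)$, $\|h\|^2=\mathbb E_uh^2$ and $T=1+\mathbb E_u(u-X)^4$. Since $(\omega-1)^2/\omega\ge\ln^2\omega$,
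$$\mathbb E_u\ln^2\omega_S\le\chi_S^2,\qquad\mathbb E_u\zeta_S=\frac{f(u)}{M_S}(1+\chi_S^2).\tag{4}$$

**Lemma 7.** *At every threshold,*
$$\frac{f(u)}{M_A}\chi_A^2+\frac{f(u)}{M_B}\chi_B^2\le|G'(u)|.\tag{5}$$
*Moreover, $\operatorname{Var}_u(\ln\omega_S)\lesssim T$, $|G'(u)|\lesssim T$ and $\|h\|\lesssim\sqrt T\min(1,\chi)$.*

*Proof.* We have $H(X|Z)=\sum_S\sum_kS(k)\ln(M_S/S(k))$. If $A$ is on the left of $u$, the second derivative of this expression in the position of the threshold is
$$-f(u)G'(u)-f(u)^2\big(\chi_A^2/M_A+\chi_B^2/M_B\big).$$
It must be nonnegative, which proves (5).

If $\chi_S\le1$, then $\operatorname{Var}_u(\ln\omega_S)\le1$ by (4). Otherwise $\mathbb E_u\zeta_S\le2|G'(u)|$. In that case $\zeta_S\ge\varphi(u-X)$ and $\ln^2z\le z$ for $z\ge1$ give $\operatorname{Var}_u(\ln\omega_S)\lesssim T+|G'(u)|$.

Now $h=\ln\omega_B-\ln\omega_A$ has mean zero, so
$$|G'(u)|^2=\operatorname{Cov}_u(X,h)^2\lesssim T\,(T+|G'(u)|).$$
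Hence $|G'(u)|\lesssim T$, and the other claims follow, using (4) for the last. ∎

# Appendix B. Proof of Theorem 2 and Corollary 3

We use Descartes' rule in the following form [6]. The Laplace transform of a nonzero signed measure with $j$ sign changes has at most $j$ real zeros, counted with multiplicity. If the transform has $j$ sign changes, its signs occur in the same order as those of the measure.

Let the cell $B$ lie in a gap of $A$. Up to positive factors, $Q_A-Q_B$ samples the transform of a measure with signs $+,-,+$. It has at least two sign changes, because $G$ does. So it has signs $+,-,+$ and sum zero.

Consequently there is $n\in\{2,\dots,K-1\}$ such that $\sum_{l\le k}(Q_A-Q_B)(l)$ is nonnegative for $k<n$ and nonpositive for $k\ge n$. We call any such $n$ a *label* of $B$. Theorem 2 follows from the next lemma.

**Lemma 8.** *Two cells contained in different gaps of $A$ cannot share a label.*

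*Proof.* Suppose that $B$ and $B'$, with $B$ on the left, share the label $n$. Choose $u\in A$ between them with $D_A(u)<\min(D_B(u),D_{B'}(u))$. Write $P=P_u$, $Q=Q_A$, $b=Q_B$ and $b'=Q_{B'}$.

By (1), $b/P$ is decreasing, $b'/P$ is increasing, and both are log-convex. In particular $b'$ stochastically dominates $b$.

Define $Q^*$ to equal $b$ below $n$ and $b'$ above $n$, with the remaining mass at $n$. The label condition and stochastic dominance give
$$0<Q(n)\le Q^*(n)\le\min(b(n),b'(n)).$$
Hence $P/Q^*$ increases up to $n$ and decreases afterwards. The partial sums of $Q-Q^*$ are nonnegative before $n$ and nonpositive from $n$ on. Summation by parts gives
$$\mathbb E_u\ln\frac Q{Q^*}\le\sum_k(Q-Q^*)(k)\frac{P(k)}{Q^*(k)}\le0.\tag{6}$$

Let $\mathcal L(s,t)=(s-t)/(\ln s-\ln t)=\int_0^1s^\alpha t^{1-\alpha}\,\mathrm d\alpha$ be the logarithmic mean. The integral shows that $\mathcal L(b,b')/P$ is log-convex, so $\theta=P/\mathcal L(b,b')$ is unimodal. Thus $\theta$ is nonincreasing on $k\ge n$ or nondecreasing on $k\le n$. By reflection, assume the former.

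Put $\delta=\sum_{k>n}(b'-b)(k)=b(n)-Q^*(n)\ge0$. Then
$$\mathbb E_u\ln\frac{Q^*}b=\sum_{k>n}(b'-b)(k)\,\theta(k)-\frac{\delta P(n)}{\mathcal L(b(n),Q^*(n))}.$$
The sum is at most $\delta\theta(n)$, since all upper tails of $b'-b$ are nonnegative. The subtracted term is at least $\delta\theta(n)$, since $Q^*(n)\le b'(n)$. Together with (6), this gives $D_B(u)\le D_A(u)$, a contradiction. ∎

For $K=3$, a cell that meets a gap without being contained in it would force three sign changes of $G$, which is impossible. So every gap contains a cell, and Corollary 3 follows.

For $K=2$, Theorem 1 follows from (2). In the next two appendices we assume $K\ge3$.

# Appendix C. Proof of Theorem 1 at Large SNR

Let $d$ be sufficiently large in terms of $\rho$, and put $\eta=e^{-d^2/2}$. The notation $\tilde O$ hides a factor $O(d^{O(1)})$.

We will show that every gap of a cell meets $[x_n-1,x_n+1]$ for some $2\le n\le K-1$, and that no two of its gaps meet the same such interval. This proves (b).

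## C.1 Estimates at a Threshold

Let $u$ be a threshold, $x_i$ the nearest constellation point, and $s=|u-x_i|$. We have $P_u(k)\gtrsim\varphi(u-x_k)$.

If $\chi_S\le1$, then $P_u(k)\le\omega_S(k)\le2/P_u(k)$. Otherwise $\varphi(u-x_k)\le\zeta_S(k)\lesssim T/P_u(k)$ by Lemma 7. Taking logarithms and using $\mathbb E_uh=0$ gives
$$|h_k|\lesssim d^2+(u-x_k)^2.\tag{7}$$

Next, $f(u)/M_S\ge\varphi(s)Q_S(i)$ because $S(i)\le p_i$. Also $Q_S(i)\chi_S^2\gtrsim\min(1,\chi_S^2)$, because $P_u(i)\gtrsim1$ and $Q_S(i)\chi_S^2\ge(P_u(i)-Q_S(i))^2$. So (5) gives
$$\varphi(s)\min(1,\chi^2)\lesssim|G'(u)|.\tag{8}$$

For any $l$ we have $G'(u)=\sum_kP_u(k)(x_k-x_l)h_k$. Hence, when $s\le d$,
$$|G'(u)|=\tilde O(1-P_u(i)),\qquad\|h\|=\tilde O(\min(1,\chi)).\tag{9}$$

## C.2 Confining the Cells

**Lemma 9.** *If some threshold exceeds $x_K+d$, then some threshold lies in $[x_K-1,x_K+d]$.*

*Proof.* Otherwise a cell $A$ contains $[x_K-1,u)$ and meets a cell $B$ at a threshold $u>x_K+d$. From $G(u)=0$ and (7), we get $|h_K|\lesssim\eta$.

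Move $E=[x_K,x_K+d]$ from $A$ to $B$. Treating sets as mass vectors, optimality gives
$$0\le\int_0^1\sum_kE(k)\ln\frac{Q_{A-tE}(k)}{Q_{B+tE}(k)}\,\mathrm dt.\tag{10}$$
Put $q=1-Q_A(K)$ and $\alpha=E(K)/A(K)\in[\frac13,\frac58]$. Since $Q_E(K)=1-O(\eta)$,
$$Q_{B+tE}(K)\ge Q_A(K)(1-O(\eta)),\qquad\frac{Q_A(K)}{Q_{A-tE}(K)}=\frac{1-t\alpha(1-q)/Q_E(K)}{1-t\alpha}\ge1+\frac{tq}3-O(\eta).$$

For $k<K$ we have $Q_{A-tE}(k)\lesssim p_K/M_A$. We also have $Q_{B+tE}(k)\gtrsim tE(k)/M_A$, because $M_B\le p_K/Q_B(K)\lesssim M_A$. As $E(k)\lesssim p_K\eta^{(K-k)^2}$, these indices contribute at most $p_K\tilde O(\eta)$ to (10).

Therefore $q=\tilde O(\eta)$. But $A\supset[x_K-1,x_K]$ forces $q\gtrsim\eta e^d/d$, a contradiction. ∎

**Lemma 10.** *Let $j\in\{1,2\}$ and $2\le n\le K-1$. A cell with a threshold within distance $j$ of $x_n$ lies in $[x_n-j-1,x_n+j+1]$. A cell with a threshold in $[x_K-1,\infty)$ lies in $[x_K-2,\infty)$.*

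*Proof.* In the second case set $n=K$ and $j=1$. We first show that the cell $A$ satisfies
$$q:=1-Q_A(n)=\tilde O(\eta e^{jd}).\tag{11}$$
For a threshold $u$ within distance $j$ of $x_n$, or in $[x_K,x_K+d]$, equations (8) and (9) give $\chi^2=\tilde O(\eta e^{jd})$. Then (11) follows from $\mathsf H\le\chi$.

For a threshold $y>x_K+d$, take the threshold $u$ supplied by Lemma 9 and a cell $S$ at $u$. Since $P_y(k)\lesssim P_u(k)$ for $k<K$,
$$V(y)\le\chi^2(P_y\|Q_S)\lesssim\chi_S^2+1-P_u(K)=\tilde O(\eta e^d).$$
Now (11) follows from $\mathsf H^2\le D$.

Suppose $A$ has a threshold $u'\in[x_1,x_K]$ with $|u'-x_n|\ge j+1$. Let $x_k$ be the point nearest to $u'$ other than $x_n$. Then $|u'-x_k|\le d-j-1$, so $P_{u'}(k)\ge2q$. Also $M_A\lesssim p_n$. The $k$th term of $\chi_A^2$ in (5), combined with (9), gives
$$\varphi(d-j-1)\,P_{u'}(k)/q=\tilde O(P_{u'}(k)),$$
which contradicts (11).

By (11) and its mirror image, $A$ has no threshold below $x_1$, and none above $x_K$ unless $n=K$. Finally, (11) prevents $A$ from containing a half-line that carries most of the mass of another input. ∎

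## C.3 Gaps near the Ends of the Constellation

We show that no gap has its right end in $[x_K-1,\infty)$. Otherwise, let $A,B$ be the cells at that end. By Lemma 10, $v=\inf(A\cup B)\ge x_K-2$.

Put $r=v-x_{K-1}$ and $\epsilon=e^{-dr}$. On $[x_K-3,\infty)$ we have $\sigma^2(y)\asymp d^2\eta e^{-d(y-x_K)}$.

For $S\in\{A,B\}$, the slopes of $L_S$ between consecutive constellation points increase and exceed $v$. Let $b_S$ be the last slope, and put
$$w=\max(b_A,b_B)-v,\qquad\tau=\min(w,1/d).$$

The number $\beta_S(y)$ is an average of these slopes, with weights $d\operatorname{Cov}_y(X,\mathbf 1\{X\ge x_k\})/\sigma^2(y)$. For $y\ge v$, the weights other than the last sum to $O(P_y(K-2)/P_y(K-1))=O(\epsilon)$. Thus $|\beta_S(y)-b_S|\lesssim\epsilon w$.

By Rolle's theorem $G'$ vanishes somewhere in the gap. So by (3), throughout $[v,\infty)$,
$$|\beta_A-\beta_B|\lesssim\epsilon w,\qquad\beta_A,\beta_B\ge v+w/2.\tag{12}$$

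It follows that $|G(y)-G(v)|\lesssim\epsilon w\,(m(y)-m(v))$. By (1), $Q_S/P_{v+w}$ is nonincreasing. Hence the average of $m$ over $S$, which is the mean of $Q_S$, is at most $m(v+w)=m(v)+O(\sigma^2(v)\tau)$. Subtracting the averages of $G$ over $A$ and $B$ gives
$$D(Q_A\|Q_B)+D(Q_B\|Q_A)\lesssim\epsilon\sigma^2(v)w\tau.$$

We also have $M_A\lesssim f(v)d\tau$. If $dw>1/4$, this follows from $\int_v^\infty f\lesssim f(v)$. Otherwise, use
$$\mathbb E[e^{-d(Y-v)}\mid Y\in A,X=x_K]=e^{-d(b_A-v)}\ge1-dw.$$
Markov's inequality puts at least half of $A(K)$ in $[v,v+4w]$, and $M_A\lesssim A(K)$ by (11).

Lemma 5 now gives
$$\Gamma\le M_AD(Q_A\|Q_B)\lesssim\epsilon d\,f(v)\sigma^2(v)w\tau^2.$$
On the other hand, integrate (3) over $[v,v+\tau/4]$ for the cell that starts at $v$. By (12), this gives $V(v)\gtrsim\sigma^2(v)w\tau$. Lemma 6(ii), with radius $\tau/r$, then yields $1\lesssim r^{-2}+dr\,e^{-dr}$. This is false, since $r\ge d-2$.

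By reflection, all gaps lie in $(x_1+1,x_K-1)$.

## C.4 An Estimate from Counting Zeros

Fix $n<K$ and a gap of $A$ of length $g$. Across the gap, $\ln(P_y(n+1)/P_y(n))$ changes by $dg$. By (4), one end $u$ therefore satisfies
$$\chi_A\ge\sqrt\lambda\,dg/4,\qquad\lambda=\min(P_u(n),P_u(n+1)).\tag{13}$$
Let $B$ be the other cell at $u$. Let $I$ be $\{n,n+1\}$ or $\{n-1,n,n+1\}$, and let $J$ be a closed interval containing the gap.

Suppose that $G$ has more zeros in $J$ than $h$ has sign changes on $I$. Then at some $y\in J$,
$$\sum_{k\in I}P_y(k)|h_k|\lesssim\sum_{k\notin I}(k-n)^2P_y(k)|h_k|.\tag{14}$$

To see this, consider $\Psi(y)=\sum_kP_u(k)h_ke^{(y-u)(x_k-x_n)}$, which has the same zeros as $G$. For each sign change on $I$, apply $\Psi\mapsto\Psi'/d-\kappa\Psi$, where $\kappa=\pm\frac12$ and $n+\kappa$ lies at that change. Each step loses at most one zero, by Rolle's theorem. Afterwards the terms in $I$ have one sign, and (14) holds at a remaining zero.

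We use two special cases:

- $I=\{n,n+1\}$ and $J\subset[x_n,x_{n+1}]$ has length at most $R/d$, with $R=1$;
- $I=\{n-1,n,n+1\}$ and $J=[x_n-3,x_n+3]$, with $R=6d$.

In both, the $k$th term of $\Psi$ varies over $J$ by a factor at most $e^{R|k-n|}$. By (14), Cauchy–Schwarz and the Gaussian decay of $P_u$,
$$|\Psi''|\lesssim d^2e^{O(R)}\|h\|\sqrt{P_u(I^c)}\quad\text{on }J.$$
Since $\Psi$ has two zeros in the closed gap, $|G'(u)|=|\Psi'(u)|\le g\max_J|\Psi''|$. Combining this with (8), (9) and (13) gives
$$\varphi(s)\sqrt\lambda=\tilde O\big(e^{O(R)}\sqrt{P_u(I^c)}\big).\tag{15}$$

## C.5 Counting the Gaps

Suppose a gap lies in $[x_n+1,x_{n+1}-1]$. Take $I=\{n,n+1\}$ and let $J$ be the closed gap, so that $1\le s\le d/2$.

If $dg\le1$, then (15) and $P_u(I^c)/\lambda\lesssim e^{-2sd}$ give $e^{sd-s^2/2}=\tilde O(1)$, which is false.

If $dg>1$, then (7) and (14) give $\min(|h_n|,|h_{n+1}|)=\tilde O(\eta e^{-d})$. Take $l$ to be the other index of $I$ in $G'(u)=\sum_kP_u(k)(x_k-x_l)h_k$. This shows $|G'(u)|=\tilde O(\eta e^{-d})$. But (8) and (13) give $|G'(u)|\gtrsim\varphi(s)\lambda\gtrsim\varphi(d-1)$, again a contradiction.

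So every gap meets $[x_n-1,x_n+1]$ for some $2\le n\le K-1$.

Suppose two gaps of $A$ meet the same such interval. Then $A$ has a threshold there, so $A\subset[x_n-2,x_n+2]$ by Lemma 10. For either gap, choose $u$ and $B$ as in C.4. Lemma 10 gives $B\subset J=[x_n-3,x_n+3]$.

With $I=\{n-1,n,n+1\}$, estimate (15) would read $e^{-d^2/4}\le e^{-d^2+O(d)}$, which is false. Hence $G$ has no more zeros in $J$ than $h$ has sign changes on $I$, and both numbers equal two.

Thus $B$ is contained in the gap, and by Appendix B, $Q_A-Q_B$ is negative only at $n$. Both gaps therefore contain a cell with label $n$, contrary to Lemma 8. This proves Theorem 1(b). ∎

# Appendix D. Proof of Theorem 1 at Bounded SNR

Let $d\le d_0(\rho)$. Put $r(y)=1+\operatorname{dist}(y,[x_1,x_K])$ and $\ell=\min(Kd,d+1/r)$.

## D.1 Estimates on the Channel

For $y\ge x_K$, the posterior weight of $x_K-t$, relative to that of $x_K$, is $\asymp e^{-(r-1)t-t^2/2}$. If $rd\le1$, these weights are comparable over a range of $t$ of order $\ell$ and decay at least exponentially beyond it. If $rd>1$, the first neighbor determines the order of the moments about $x_K$. Inside the constellation the weights are comparable to Gaussian ones. Summing gives
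$$\sigma^2\asymp\ell^2e^{-rd}\ \text{ for all }y,\qquad\mu\asymp\ell e^{-rd}\ \text{ for }y\ge x_K.\tag{16}$$
In particular, $\sigma$ changes by a bounded factor over bounded distances, and $\sigma^2\lesssim\mu\lesssim1$ for $y\ge x_K$.

Since $(\ln f)'=m-y$, the density $f$ changes by a bounded factor over distances $O(1/r)$, and
$$f(y+t)\le f(y)e^{-(r(y)-1)t-t^2/2}\qquad(y\ge x_K,\ t\ge0).\tag{17}$$
Up to constant factors, $f$ and $\sigma$ are decreasing functions of $r$, and $\sigma/f$ is an increasing one.

Finally, $-\ln\sum_k\sqrt{P_y(k)P_{y'}(k)}$ is the midpoint convexity defect of the log-partition function, whose second derivative is $\sigma^2$. Hence
$$\mathsf H(P_y,P_{y'})\gtrsim\sigma(y)\min(1,|y-y'|).\tag{18}$$

Define $w(y)=(\Gamma/(f\sigma^2))^{1/3}$, and fix a sufficiently small $\epsilon=\epsilon(\rho)>0$. We distinguish two cases.

## D.2 High Resolution: $w\le\epsilon$ on $[x_1,x_K]$

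Let $F=[u_-,u_+]$ be the component of $\{wr\le\epsilon\}$ that contains $[x_1,x_K]$. Then $wr=\epsilon$ at $u_\pm$. Let $F^+$ be the union of the intervals $[y-1/r(y),y+1/r(y)]$ over $y\in F$.

Lemma 6(ii), with $\tau=w$, gives $V\lesssim\sigma^2w^2$ on $F^+$. Let $y,y'\in F^+$ lie in one cell, with $\sigma w$ at least as large at $y$. Then $\mathsf H(P_y,P_{y'})\lesssim\sigma(y)w(y)$, so (18) gives
$$|y-y'|\lesssim w(y)\asymp w(y').\tag{19}$$

The constants so far do not depend on $\epsilon$. For small $\epsilon$, each $y\in F$ is therefore within $O(w(y))$ of a point of $F^+$ in a different cell. Lemma 6(i) gives
$$U\lesssim\sigma^2w^2\quad\text{on }F.\tag{20}$$

In the next three paragraphs, $f_+,\sigma_+,\mu_+,r_+$ denote values at $u_+$. Apply Lemma 6(i), with $\tau=1/r_+$, to the two best centroids at $u_+$. Each has $|\beta(u_+)-u_+|\lesssim1/r_+$, and $U(u_++t)\lesssim\sigma_+^2(t+1/r_+)^2$ for $t\ge0$. Since $f_+\sigma_+^2/r_+^3\asymp\Gamma$, inequality (17) and reflection give
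$$\int_{F^c}fU\lesssim\Gamma.\tag{21}$$

Let $E$ be the union of the cells that meet $(u_+,\infty)$, and put $\pi(y)=P_y(K)/P_{u_+}(K)$. As $V(u_+)\lesssim\mu_+/r_+$, Lemma 6(iii) gives a constant $C_1\ge1$ such that
$$\int_Ef\,\big(\pi-e^{-C_1\mu_+/r_+}\big)\ge0.$$
Concavity of $\ln\pi$ gives $\pi(y)\le e^{\mu_+(y-u_+)}$. To the left of $u_+-2C_1/r_+$, the bracket is negative, with magnitude $\gtrsim\mu_+/r_+$. To the right of that point, its positive part integrates against $f$ to $O(f_+\mu_+/r_+^2)$, and the total mass is $O(f_+/r_+)$. Hence $M_E\lesssim f_+/r_+$.

By the monotonicity properties in D.1, $\sigma w=(\Gamma\sigma/f)^{1/3}\lesssim\sigma_+/r_+$ on $F$. So (20) and (21) give $\int_EfU\lesssim\Gamma$. Each cell contributes at least $\Gamma$, by Lemma 5. Together with the mirror argument, this shows that only $O(1)$ cells meet $F^c$.

Any other cell has diameter $O(w)$ by (19). It has total length $\gtrsim w$ by Lemma 5 and (20). Hence, for any cell $A$, only $O(1)$ cells meet the convex hull of $A\cap F$.

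Each gap of $A$ either lies in that hull or meets $F^c$. So $O(1)$ cells together meet all its gaps, and (2) bounds the number of gaps by $O(K)$.

## D.3 Low Resolution: $w>\epsilon$ Somewhere on $[x_1,x_K]$

Let $f_0=f(x_K)$ and $\sigma_0=\sigma(x_K)$. In this case $\Gamma\gtrsim f_0\sigma_0^2$.

If $x_K-x_1\le2$, then $f_0\asymp1$ and $\int fD(P_y\|P_{x_K})\lesssim\sigma_0^2\lesssim\Gamma$. By Lemma 5 there are $O(1)$ cells, and (2) finishes the proof.

So assume $x_K-x_1>2$. On $[x_1,x_K]$ we then have $\sigma\asymp1$, $T\asymp1$ and $f\asymp f_0$.

*Gaps inside $[x_1,x_K]$.* Suppose such a gap has small length $g$, and let $u$ be either end. The function $y\mapsto\mathbb E_u[he^{(y-u)(X-u)}]$ has two zeros in the closed gap, and its second derivative there is $O(\|h\|)$. Hence
$$|G'(u)|\lesssim g\min(1,\chi).\tag{22}$$
As $\mathbb E_u\zeta_S\ge\mathbb E_u\varphi(u-X)\gtrsim1$, equations (4) and (5) give $|G'(u)|\gtrsim\min(1,\chi^2)$. Thus $\chi\lesssim g$.

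Let $S$ be the cell with $\chi_S=\chi$, and put $t=d\lceil1/(4d)\rceil\asymp1$. There are $\gtrsim1/d$ triples of constellation points $x-t,x,x+t$ within distance $O(1)$ of $u$. Each of their points has posterior probability $\gtrsim d$. By (4), some triple has $|\ln\omega_S|\lesssim\chi$ at all three points.

For that triple put $a=\Pr(Y\in S\mid X=x)$. By (1),
$$\chi\gtrsim L_S(x+t)+L_S(x-t)-2L_S(x)\ge\ln\big(1+t^2\operatorname{Var}(Y\mid Y\in S,X=x)\big)\gtrsim a^2.$$
The last step holds because a density bounded by $1/a$ has variance at least $a^2/12$.

Therefore $f(u)/M_S=\zeta_S/\omega_S\asymp1/a\gtrsim\chi^{-1/2}$. Now (5) and (22) improve our bound to $\chi\lesssim g^2$. This holds at both ends of the gap, so (18) and the triangle inequality through $Q_A$ give $g\lesssim g^2$.

Every gap inside $[x_1,x_K]$ thus has length $\gtrsim1$, and a cell has $O(Kd)=O(K)$ such gaps.

*Gaps outside $[x_1,x_K]$.* We first show that every cell $S$ has $M_S\lesssim\Gamma$. Split $S$ into halves $S^-,S^+$ at its median $t$. The probability that $t$ separates $X$ from $Y$ is $O(f(t))=O(f_0)$. If $M_S$ exceeds a large multiple of $f_0$, then $Q_{S^-}$ and $Q_{S^+}$ are at total variation distance at least $1/2$. In that case
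$$\Gamma\ge M_{S^-}D(Q_{S^-}\|Q_S)\gtrsim M_S.$$
Otherwise $M_S\lesssim f_0\lesssim\Gamma$.

Next choose $u\in(x_K-1,x_K)$ and a cell $S$ at $u$ such that
$$\operatorname{Var}_u(\ln\omega_S)\lesssim1,\qquad\mathbb E_u\zeta_S\lesssim1+f_0/M_S.$$
Any threshold in this interval will do, by (4) and Lemma 7. If there is none, take the midpoint, where $\varphi(u-X)\le\zeta_S\le e^{1/8}$.

Then $|\beta_S(u)-u|\lesssim1$, $\mu(u)\lesssim1$ and $e^{V(u)}\le\mathbb E_u\omega_S\lesssim\Gamma/f_0$. By Lemma 6(iii), each cell $B$ meeting $(x_K,\infty)$ has $Q_B(K)\gtrsim p_K/\Gamma$. Equivalently, $M_B\lesssim\Gamma B(K)/p_K$.

These cells have total mass $O(\Gamma)$, so there are $O(1)$ of them by Lemma 5. By (2), any cell has $O(K)$ gaps in $(x_K,\infty)$. The same holds on the left. At most two further gaps contain $x_1$ or $x_K$. This completes the proof of Theorem 1(a). ∎

# Appendix E. Proof of Theorem 4

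Here constants may depend on $K$ and the input distribution. Put $\xi=e^{-d^2/8}$ and $c_k=(x_k+x_{k+1})/2$.

Consider the quantizer that sends all points within $2\ln d/d$ of some $c_k$ to one erasure symbol, and every other point to the nearest input. The erasure probability is $O(\xi)$. The probability of an unerased error is $O(\xi/d^2)$, and it contributes $O(\xi)$ to the conditional entropy. So every optimal quantizer with $K+1$ outputs has $H(X|Z)\lesssim\xi$.

In such a quantizer, choose a cell $A_k$ with $A_k(k)\ge p_k/(K+1)$. The entropy bound gives $1-Q_{A_k}(k)\lesssim\xi$. Thus $A_1,\dots,A_K$ are distinct, and $-\ln Q_{A_k}(l)\gtrsim d^2$ for $l\ne k$.

On $J_l=[c_l-1/d,c_l+1/d]$, both $x_l$ and $x_{l+1}$ have joint density $\asymp\xi$ with $Y$. So $A_k\cap J_l$ contributes $\gtrsim\xi d^2$ to $H(X|Z)$ per unit length, and its length is $O(d^{-2})$. For large $d$, the remaining cell $E$ must therefore meet each of $J_1,\dots,J_{K-1}$.

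The cell $E$ cannot contain the whole interval between $J_{k-1}$ and $J_k$, since this would leave $A_k(k)=o(1)$. Hence $E$ has at least $K-1$ intervals, and Theorem 1(b) gives equality. ∎
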